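# Link-adaptive estimation of the monotone partially linear index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Otsu (2020) obtained $\sqrt n$-consistent score estimators for the partially linear single index model with a differentiable monotone link. We attach to each bounded, nonconstant monotone link an explicit rate $\rho_n$, of order between $n^{-1}$ and $n^{-1/2}$. It is $o(n^{-1/2})$ exactly when the link has no square integrable weak derivative. Given any $\sqrt n$-consistent estimator of the linear coefficients, a rank estimator with no bandwidth or threshold estimates the index at the rate $\rho_n$, with no logarithmic loss. Under Gaussian errors, $\rho_n$ is the local minimax rate. Under identification conditions we also construct the required estimator of the linear coefficients. It uses smoothing sequences that do not depend on the link, is asymptotically normal, and is efficient under homoskedasticity. Throughout, the covariates are bounded, the errors are sub-exponential, and the index covariates have a bounded density. This density must be locally bounded below over a set of index values on which the link increases and which contains all of its roughness.

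## 1 Introduction

We observe $n$ independent copies of $(Y,X,Z)$ from the partially linear single index (PLSI) model

$$Y=X'\beta_0+\psi_0(Z'\alpha_0)+\epsilon,\qquad E[\epsilon|X,Z]=0. \tag{1}$$

Here $X\in\mathbb R^k$ and $Z\in\mathbb R^d$, with $k\ge0$ and $d\ge2$ fixed. The index $\alpha_0$ is a unit vector, and the link $\psi_0$ is an unknown nondecreasing function. The case $k=0$ is the monotone single index model.

For smooth links, efficient estimators are given by Carroll *et al.* (1997), Xia and Härdle (2006), Liang *et al.* (2010) and Ma and Zhu (2013). Monotonicity makes it possible to dispense with smoothing. For $k=0$, Balabdaoui, Durot and Jankowski (2019) established an $n^{-1/3}$ bound for least squares. Balabdaoui, Groeneboom and Hendrickx (2019) reached $n^{-1/2}$ with a score equation; see also Balabdaoui and Groeneboom (2021). Xu and Otsu (2020) (XO hereafter) treated model (1). Their main theorem gives $\sqrt n$-consistency and asymptotic normality of a score estimator without tuning parameters, and a second estimator attains efficiency with a bandwidth. Both limit laws involve the derivative of $\psi_0$.

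A monotone function can also have jumps, cusps or a singular continuous part. Such features are informative about $\alpha_0$, provided that they can be located from the data. This paper determines how much they help. Under the assumptions of Section 2.2, we prove three results.

1. Given a $\sqrt n$-consistent estimator of $\beta_0$, one estimator of $\alpha_0$ converges at the link-specific rate $\rho_n$ defined in (6). The rate is $n^{-1/2}$ for smooth links, $n^{-1}$ for links with a jump, and $n^{-(2+D)/(2+4D)}$ for Cantor-type links of dimension $D$. This step has no tuning parameter.
2. A suitable estimator of $\beta_0$ exists for smooth and rough links alike. For smooth links it has the asymptotic variance of XO's efficient estimator. For rough links it behaves as if $\alpha_0$ were known.
3. Under Gaussian errors, $\rho_n$ is the local minimax rate for the index.

The main restriction is that the design must be nondegenerate where the link is rough. In particular, roughness at the two ends of the range of $Z'\alpha_0$ is excluded.

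Rates faster than $n^{-1/2}$ are classical when the form of a singularity is known (Ibragimov and Has'minskii, 1981), as in regression with a threshold boundary (Yu and Fan, 2021). For an unknown shape, the closest results we know concern location models. Stone (1975) allowed infinite Fisher information, and Compton and Valiant (2025) and Wang and Gao (2026) study rates that are specific to the unknown density. We are not aware of a corresponding characterization for model (1), even with $k=0$.

Several of our tools are borrowed. The rank criterion is a weighted form of that of Cavanagh and Sherman (1998). Searching over shrinking balls follows Le Cam (1973), and the discretization of preliminary estimators is also his device (van der Vaart, 1998, Section 5.7). Adaptive dyadic partitions go back to Birman and Solomjak (1967). The estimator of $\beta_0$ uses sample splitting as in Bickel (1982) and local differencing in the spirit of Yatchew (1997).

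Section 2 presents the estimators and the theorems, and Section 3 works out examples. The proofs are in the appendices.

## 2 Main results

### 2.1 Estimation method

We scale $Z$ so that $\|Z\|\le1$. No prior bound is needed for this: the smallest power of two that is at least $\max_i\|Z_i\|$ equals a constant with probability approaching one.

Let $\mathcal G(s)$ be a fixed maximal $s$-separated subset of the unit sphere. A *cell* is an interval $I=(j2^{-l},(j+1)2^{-l}]\subset(-1,1]$, with integers $j$ and $l\ge0$. We write $|I|$ for its length and $7I$, $11I$ for the concentric intervals that are 7 and 11 times as long. The *energy* of a collection of cells is $\sum|I|^{-2}$. Ties are broken by fixed rules.

**The index.** Let $\hat\beta$ be an estimator of $\beta_0$. Round it to the nearest point $\beta^\circ$ of $n^{-1/2}\mathbb Z^k$ and put $R_i=Y_i-X_i'\beta^\circ$. If $k=0$, put $R_i=Y_i$. One iteration starts from a unit vector $a$ and a radius $\delta$. With $u_i=Z_i'a$, it proceeds as follows.

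(i) For each cell in $\mathcal D_\delta=\{I:\delta\le|I|\le\delta^{1/2}\}$, compute from the first half of the sample

$$\hat\mu(I)=\frac1{(n|I|)^2}\sum_{i,j\le n/2}(R_i-R_j)\,1\{u_i\in I+2|I|,\ u_j\in I-2|I|\}, \tag{2}$$

and set $\hat\lambda(I)=|I|^{1/2}\min\{\hat\mu(J):I\subset J\in\mathcal D_\delta\}$.

(ii) Select cells in decreasing order of $\hat\lambda$ until their energy reaches $\delta^{-2}$ or no cell is left. Call the selected collection $\mathcal T$. Its energy is at most $2\delta^{-2}$.

(iii) Put $q(u,v)=\delta^{-1}+\sum_{I\in\mathcal T}|I|^{-3/2}1\{u,v\in11I\}$. Using the second half of the sample, maximize

$$M(\alpha)=\sum_{n/2<i<j\le n}q(u_i,u_j)(R_i-R_j)\,\mathrm{sgn}\{(Z_i-Z_j)'\alpha\} \tag{3}$$

over unit vectors with $\|\alpha-a\|\le\delta$.

(iv) Replace $a$ by the point of $\mathcal G(\delta/4)$ nearest to the maximizer, and replace $\delta$ by $\delta/2$.

Start with $\delta=2$ and a fixed $a\in\mathcal G(1)$, and stop when $\delta<1/n$. The last center is our estimator $\hat\alpha$.

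**Remark 1.** [Why no tuning is needed] The radius alone decides how much detail of the link is used, so no comparison with the noise level is made. While $\delta$ is well above the attainable accuracy, an iteration succeeds with high probability. Below that accuracy it may fail, but the remaining moves are geometrically summable. The procedure therefore does not have to know where the transition occurs.

**The linear coefficients.** Put $L=\log n$, $n_1=\lceil n/L\rceil$, $h=1/L$ and $b=L^2/n$. Let $(\tilde\beta,\tilde\alpha,\tilde\psi)$ minimize $\sum_{i\le n_1}\{Y_i-X_i'\beta-\psi(Z_i'\alpha)\}^2$ over $\beta$ in a compact set $\mathcal B$, unit vectors $\alpha$, and nondecreasing $\psi$.

Let $N^+(u)$ and $S^+(u)$ be the averages over $i\le n_1$ of $1\{Z_i'\tilde\alpha\in(u,u+h]\}$ and of $(Y_i-X_i'\tilde\beta)1\{Z_i'\tilde\alpha\in(u,u+h]\}$. Define $N^-$ and $S^-$ in the same way with $(u-h,u]$. Set

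$$\hat w=\frac{\max\{S^+N^--S^-N^+,0\}}{h(N^+N^-+h^3)},\qquad A^2=1+\int\hat w(u)^2du,\qquad s=\frac1{A\sqrt n}. \tag{4}$$

For a unit vector $\alpha$, group the observations $i>n_1$ by the *bin* $[jb,(j+1)b)$ that contains $Z_i'\alpha$. Let $t_i$ be the left end of that bin, and let $\dot X_i,\dot Z_i$ be the deviations of $X_i,Z_i$ from their bin averages. Let the columns of $\mathbb J(\alpha)$ be an orthonormal basis of $\alpha^\perp$. Regress $Y_i$, $i>n_1$, on

$$D_i(\alpha)=\begin{pmatrix}\dot X_i\\ \hat w(t_i)\,\mathbb J(\alpha)'\dot Z_i\end{pmatrix}, \tag{5}$$

and call the two blocks of least squares coefficients $\beta(\alpha)$ and $g(\alpha)$.

Let $\check\alpha$ minimize $\|g(\alpha)\|$ over $\mathcal A=\{\alpha\in\mathcal G(s):\|\alpha-\tilde\alpha\|\le n^{-1/5}\}$. Our estimator is $\hat\beta=\beta(\check\alpha)$. As a by-product we obtain $\bar\alpha$, the unit vector proportional to $\check\alpha+\mathbb J(\check\alpha)g(\check\alpha)$.

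**Remark 2.** [Comparison with the score approach] Unlike XO's simple score estimator, $\hat\beta$ involves smoothing sequences. They are fixed functions of $n$ and need not match any smoothness of the link or the design. Centering within bins removes $\psi_0(Z'\alpha)$ up to an error that is controlled by monotonicity alone.

### 2.2 Asymptotic properties of the estimators

Write $U=Z'\alpha_0$ and $\mathbb J_0=\mathbb J(\alpha_0)$. We may take $\psi_0$ right-continuous and constant on $(-\infty,-1]$ and on $[1,\infty)$. Let $\mu=d\psi_0$ be its Stieltjes measure. We call $\psi_0$ *regular* if $\mu$ has a square integrable density $\psi_0'$, and *rough* otherwise. For $m>0$ define

$$\mathcal S(m)=\{\text{cells }I:\ m|I|\mu(I)^2\ge1\},\qquad \mathcal E(m)=1+\sum_{I\in\mathcal S(m)}|I|^{-2},\qquad \rho_n=\mathcal E(n)^{-1/2}. \tag{6}$$

Thus $\mathcal S(n)$ consists of the cells over which the link rises by at least $(n|I|)^{-1/2}$, the order of the standard error of a local average. Also put

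$$V=\begin{pmatrix}X-E[X|U]\\ \psi_0'(U)\,\mathbb J_0'(Z-E[Z|U])\end{pmatrix}\ \text{ if $\psi_0$ is regular},\qquad V=X-E[X|U]\ \text{ if $\psi_0$ is rough}.$$

For a set $\mathcal K\subset\mathbb R$, let $\mathcal K^r$ be its closed $r$-neighborhood.

**Assumption.**

**A1** *$X$ is bounded, $\|Z\|\le1$, and $Z$ has a bounded Lebesgue density $p$.*

**A2** *$\psi_0$ is bounded and nondecreasing. There are $r\in(0,1)$ and a compact set $\mathcal K$ with $\mu(\mathcal K)>0$ such that (a) outside $\mathcal K$, $\mu$ has a square integrable density, and (b) for each $\tau\in\mathcal K^r$, $p\ge r$ almost everywhere on some ball $B(z_\tau,r)$ with $z_\tau'\alpha_0=\tau$.*

**A3** *$E[\exp(|\epsilon|/M_0)|X,Z]\le2$ almost surely for some $M_0>0$.*

**A4** *$\beta_0\in\mathcal B$. If $X'\beta+\psi(Z'\alpha)=X'\beta_0+\psi_0(U)$ almost surely for some $\beta\in\mathcal B$, unit vector $\alpha$ and nondecreasing $\psi$, then $(\beta,\alpha)=(\beta_0,\alpha_0)$.*

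**A5** *$\Gamma=E[VV']$ is nonsingular.*

Inside $\mathcal K$ the link is arbitrary. Suppose $p$ is bounded away from zero on a convex support. Then A2 covers every bounded link that is nonconstant on the interior of the range of $U$ and has a square integrable weak derivative near the two ends of that range. One extends the link by constants and takes for $\mathcal K$ a large compact subinterval of the interior.

The density conditions are not in XO's list, but are of the kind used by Balabdaoui, Groeneboom and Hendrickx (2019). A3 is XO's moment condition, imposed conditionally on $(X,Z)$. A4 is plain identification, which follows from XO's covariance condition. For a regular link, $\Gamma$ is their matrix $B_E$ up to reparameterization.

We do not require monotonicity of $E[Y-X'\beta|Z'\alpha=\cdot\,]$ at false parameter values, bounded variation of the conditional means of the covariates, or nonsingularity of the Jacobian $B$ of the simple score.

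**Theorem 1.** *Suppose A1–A3 hold, and let $\hat\beta$ be any estimator with $\hat\beta-\beta_0=O_p(n^{-1/2})$. Then*

$$\|\hat\alpha-\alpha_0\|=O_p(\rho_n).$$

*If $\psi_0$ is regular, then $\rho_n\asymp n^{-1/2}$. If $\psi_0$ is rough, then $\rho_n=o(n^{-1/2})$ and $\liminf_n n\rho_n>0$.*

For $k=0$ no preliminary estimator is involved. For $k\ge1$, the next theorem shows that the estimator $\hat\beta$ of Section 2.1 qualifies. Let $\Pi=\Gamma^{-1}E[\epsilon^2VV']\Gamma^{-1}$.

**Theorem 2.** *Suppose A1–A5 hold, and let $(\hat\beta,\bar\alpha)$ be as in Section 2.1.*

*(a) If $\psi_0$ is regular, then*
$$\sqrt n\begin{pmatrix}\hat\beta-\beta_0\\ \mathbb J_0'(\bar\alpha-\alpha_0)\end{pmatrix}\xrightarrow{d}N(0,\Pi).$$

*(b) If $\psi_0$ is rough, then $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,\Pi)$ and $\sqrt n(\bar\alpha-\alpha_0)\xrightarrow{p}0$.*

If $\mathrm{Var}(\epsilon|X,Z)=\sigma^2$ is constant, then $\Pi=\sigma^2\Gamma^{-1}$. In (a) this is the efficient variance of Carroll *et al.* (1997). In (b) it is the bound for the partially linear model with $\alpha_0$ known (Chamberlain, 1992).

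We do not derive a limit law for $\hat\alpha$. Apart from barely rough links, however, a single estimator has the properties of both theorems. Let

$$Q(t)=t^{-1}\sum_{j\in\mathbb Z}\mu\big((jt,(j+1)t]\big)^2 .$$

**Corollary 1.** *Suppose A1–A5 hold. Put $\alpha^\dagger=\hat\alpha$ if $A>\log L$, and $\alpha^\dagger=\bar\alpha$ otherwise. Then Theorem 2 holds with $\alpha^\dagger$ in place of $\bar\alpha$. If $\psi_0$ is regular, or if $Q(t)\ge t^{-\eta}$ for some $\eta>0$ and all small $t$, then also $\|\alpha^\dagger-\alpha_0\|=O_p(\rho_n)$.*

This follows from the two theorems and Lemma 4 in Appendix B. By that lemma, with probability approaching one, $A$ is bounded in the regular case and $A^2\asymp Q(h/4)$ in the rough case.

### 2.3 Optimality of the rate

The collection $\mathcal S(n)$ is finite, and it contains every cell that contains one of its members. Hence the maximal cells outside $\mathcal S(n)$, which we call *leaves*, form a finite partition of $(-1,1]$.

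Let $\mathcal N_n$ be the set of right-continuous nondecreasing functions that agree with $\psi_0$ at the ends of all leaves and outside $(-1,1)$. On a leaf $I$, such a function differs from $\psi_0$ by less than $(n|I|)^{-1/2}$. Put

$$\Theta_n=\{(\alpha,\psi):\ \|\alpha\|=1,\ \|\alpha-\alpha_0\|\le n^{-1/2},\ \psi\in\mathcal N_n\}.$$

Let $P_{\alpha,\psi}$ be the law of the sample when $(\alpha,\psi)$ replaces $(\alpha_0,\psi_0)$ in (1), with $\beta_0$ and the law of $(X,Z,\epsilon)$ unchanged.

**Theorem 3.** *Suppose A1–A3 hold.*

*(a) For each $K>0$ there is $C$ such that, for all large $n$, all $T\ge1$ and any preliminary estimator $\hat\beta$,*

$$\sup_{(\alpha,\psi)\in\Theta_n}P_{\alpha,\psi}\big\{\|\hat\alpha-\alpha\|>T\rho_n,\ \|\hat\beta-\beta_0\|\le Kn^{-1/2}\big\}\le CT^{-1/3}. \tag{7}$$

*(b) If $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$ is independent of $(X,Z)$, there is $c>0$ such that, for all large $n$ and every estimator $\alpha_n$,*

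$$\sup_{(\alpha,\psi)\in\Theta_n}P_{\alpha,\psi}\{\|\alpha_n-\alpha\|\ge c\rho_n\}\ge1/4 .$$

Since $\beta_0$ is fixed in this local problem, we may take $\hat\beta=\beta_0$ in (a). The minimax rate over $\Theta_n$ is therefore exactly $\rho_n$. Theorems 1 and 2 show that, at each fixed link, the same rate is attained without knowing $\beta_0$ or the link. We do not claim that Theorem 2 is uniform over $\Theta_n$.

## 3 Examples

In the first three examples, $p$ is bounded above and away from zero on a convex support, and the singularities lie in the interior of the range of $U$. Let $N(t)$ be the number of cells of length $t$ in $\mathcal S(n)$, so that $\mathcal E(n)=1+\sum_tN(t)t^{-2}$.

**Jumps.** If $\psi_0$ has a jump, some cell of length of order $1/n$ belongs to $\mathcal S(n)$. Hence $\rho_n\asymp n^{-1}$, whatever the link does elsewhere in $\mathcal K$.

**Cusps.** Let $\psi_0(u)=\mathrm{sgn}(u-\tau)|u-\tau|^\kappa$ on $[-1,1]$, with $0<\kappa\le1/2$, and put $t_n=n^{-1/(1+2\kappa)}$. The $j$-th cell of length $t$ from $\tau$ has mass of order $t^\kappa j^{\kappa-1}$. So $N(t)$ vanishes when $t/t_n$ is small, and is of order $\min\{(t/t_n)^{(1+2\kappa)/(2-2\kappa)},1/t\}$ when $t/t_n$ is large. Summation gives $\rho_n\asymp n^{-1/(1+2\kappa)}$ for $\kappa<1/2$, and $\rho_n\asymp(n\log n)^{-1/2}$ for $\kappa=1/2$.

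**Singular links.** Suppose $\mu([u-t,u+t])\asymp t^D$ uniformly over $t\le1$ and $u$ in the support of $\mu$, where $0<D<1$. Put $t_n=n^{-1/(1+2D)}$. Then $N(t)$ vanishes when $t/t_n$ is small and is of order $t^{-D}$ when $t/t_n$ is large. Hence

$$\rho_n\asymp t_n^{1+D/2}=n^{-(2+D)/(2+4D)}.$$

For the Cantor function, $D=\log2/\log3$ and the exponent is about $0.58$.

**A singular simple score.** Let $Z$ be uniform on $[0,1/2]^2$, $\alpha_0=(1,0)'$, $X=Z_2$, and $\psi_0(u)=u^2$ on $[0,1/2]$. The two components of XO's simple score are proportional at the truth, so their matrix $B$ is singular and their theorems do not apply. In contrast, $\Gamma=\mathrm{Var}(Z_2)E[(1,2U)'(1,2U)]$ is nonsingular. A4 holds because $z_1^2+vz_2$ is a nondecreasing function of $z'\alpha$ only if $v=0$ and $\alpha=\alpha_0$. Thus Theorem 2(a) applies.

## A Proof of Theorem 1

**Notation.** In all appendices, $c$ and $C$ are positive constants that do not depend on $n$, and $n$ is large. By A1, the density of $Z'\alpha$ is bounded uniformly over $\|\alpha\|\ge1/2$. The admissible centers in A2 form a closed set, so $z_\tau$ can be chosen measurable in $\tau$. We write $\mathsf M$ for the uncentered Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb R)$.

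### A.1 Proof of the rate

The statements about the size of $\rho_n$ are in Lemma 1(d). We prove (7), which implies the rest of Theorem 1.

Let the data follow $P_{\alpha^*,\psi}$ with $(\alpha^*,\psi)\in\Theta_n$. In this subsection $U_i=Z_i'\alpha^*$ and $\nu=d\psi$. By Lemma 1(e), $\nu$ and $\mu$ define the same collections $\mathcal S(m)$ for $m\le n$, and $\nu(\mathcal K^r)\ge c$. Constants may depend on $K$, but not on $(\alpha^*,\psi)$.

#### Step 1: Reduce to one iteration

Fix a nonrandom $\beta^\circ$ within $(K+\sqrt k)n^{-1/2}$ of $\beta_0$, a dyadic $\delta\in[\max(\rho_n,1/n),2]$, and a nonrandom unit vector $a$ with $\|a-\alpha^*\|\le\delta$. We shall show that

$$P\{\text{some maximizer in (iii) is farther than }\delta/4\text{ from }\alpha^*\}\le C(\rho_n/\delta)^{1/3}. \tag{8}$$

To deduce (7), we may assume $T\rho_n/4\ge\max(\rho_n,1/n)$, since otherwise $T$ is bounded. The number of possible lattice points $\beta^\circ$ is bounded. For each $\delta$, so is the number of points of $\mathcal G(\delta/2)$ within $\delta$ of $\alpha^*$. Summing (8) over these points and over dyadic $\delta\ge T\rho_n/4$ gives at most $CT^{-1/3}$.

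Outside the union of these events, an iteration with $\delta\ge T\rho_n/4$ that starts within $\delta$ of $\alpha^*$ ends within $\delta/2$ of it. By induction, the center is within $\delta$ of $\alpha^*$ at the first radius $\delta<T\rho_n/4$. The later moves total at most $\sum_{j\ge0}(5/4)2^{-j}\delta=5\delta/2$. This proves (7).

#### Step 2: Choose a reference sample size

If $\delta\ge1$, put $m=1$. If $\delta<1$, put $m=n2^{-j}$, where $j\ge0$ is the largest integer with $\mathcal E(n2^{-j})\ge\delta^{-2}$. In the latter case $\mathcal S(m)$ is nonempty, and Lemma 1(a) gives

$$\delta^{-2}\le\mathcal E(m)\le8\delta^{-2},\qquad \rho_n^{-2}\le8^{j+1}\delta^{-2}.$$

In both cases, therefore,

$$m\ge c,\qquad m/n\le C(\rho_n/\delta)^{2/3}. \tag{9}$$

We may assume that $m/n$ is below any given constant, since otherwise (8) is trivial.

#### Step 3: Show that the selected cells carry mass

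Put
$$\gamma(\tau)=\delta^{-1}+\sum_{I\in\mathcal T}|I|^{-3/2}1\{\tau\in7I\},\qquad G=\int_{\mathcal K^r}\gamma\,d\nu .$$
We claim that

$$P\{G\ge c\,m^{-1/2}\delta^{-2}\}\ge1-Cm/n. \tag{10}$$

Let $c_0$ be a small constant. If $m>c_0\delta^{-2}$, then (10) follows from $G\ge\delta^{-1}\nu(\mathcal K^r)$. Assume from now on that $m\le c_0\delta^{-2}$. By (9), $\delta$ is then as small as we wish once $c_0$ is small.

Let $I\in\mathcal D_\delta$. The statistic (2) has the form $\hat s^+\hat p^--\hat s^-\hat p^+$. Here $\hat p^\pm$ and $\hat s^\pm$ are $(n|I|)^{-1}$ times the sums of $1$ and of $R_i$ over the $i\le n/2$ with $u_i\in I\pm2|I|$. These four factors have bounded means. Since $n|I|\ge1$, Rosenthal's inequality bounds their centered $L^{16}$ norms by $C(n|I|)^{-1/2}$. Replacing $\beta^\circ$ by $\beta_0$ changes the means by $O(n^{-1/2})$.

Moreover $|u_i-U_i|\le\delta\le|I|$. So $u_i\in I+2|I|$ and $u_j\in I-2|I|$ imply $\nu(I)\le\psi(U_i)-\psi(U_j)\le\nu(7I)$. It follows that

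$$\hat\mu(I)=\bar\mu(I)+\xi_I(n|I|)^{-1/2},\qquad E\xi_I^8\le C, \tag{11}$$

where $\bar\mu(I)$ is nonrandom and satisfies

$$\bar\mu(I)\le C_1\nu(7I)\ \text{ for all }I,\qquad \bar\mu(I)\ge c_1\nu(I)\ \text{ if }I\text{ meets }\mathcal K.$$

The last bound holds because A2(b) bounds the density of $Z'a$ from below on $\mathcal K^r$. Put $\lambda=c_1/(2\sqrt m)$, and call $I$ *detected* if $\hat\lambda(I)\ge\lambda$.

*Enough cells are detected.* Let $\mathcal S^*$ consist of the cells of $\mathcal S(m)\cap\mathcal D_\delta$ that meet $\mathcal K$. The cells of $\mathcal S(m)$ of length at least $\delta$ have energy at least $\delta^{-2}-1$. Indeed, either they are all of $\mathcal S(m)$, or one of them has length exactly $\delta$. All cells longer than $\delta^{1/2}$ together have energy $O(\delta^{-3/2})$. The cells of $\mathcal S(m)$ that miss $\mathcal K$ have energy at most $Cm$, by Lemma 1(b). For small $c_0$, the energy of $\mathcal S^*$ is thus at least $\delta^{-2}/2$.

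Suppose $I\in\mathcal S^*$ is not detected. Then some $J\supset I$ in $\mathcal D_\delta$, say with $|J|=2^j|I|$, has $|\xi_J|\ge2^{j/2}\lambda\sqrt n$. By Chebyshev's inequality and summation over $j$, this has probability at most $Cm/n$. By Markov's inequality, the detected cells have energy at least $\delta^{-2}/4$ with probability at least $1-Cm/n$.

*Few detected cells lack mass.* Call $I\in\mathcal D_\delta$ *active* if $C_1|I|^{1/2}\nu(7I)\ge\lambda/2$. If $I$ is active, one of the seven intervals of length $|I|$ that make up $7I$ belongs to $\mathcal S(K_1m)$, where $K_1=(28C_1/c_1)^2$. By Lemma 1(a), the active cells have energy at most $C\delta^{-2}$. By Lemma 1(b), the active cells with $7I\cap\mathcal K=\emptyset$ have energy at most $Cm$, which is at most $\delta^{-2}/16$ for small $c_0$.

Every inactive cell lies in a maximal inactive cell $J\in\mathcal D_\delta$. Such a $J$ either has an active parent or is among the longest cells of $\mathcal D_\delta$. These cells $J$ therefore have total energy at most $C\delta^{-2}$.

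If a subcell of $J$ of length $2^{-j}|J|$ is detected, then $\hat\mu(J)\ge2^{j/2}\lambda|J|^{-1/2}$, and hence $\xi_J\ge2^{j/2}\lambda\sqrt n/2$. By (11), this has probability at most $C(m/n)^416^{-j}$. All subcells of that length have energy $8^j|J|^{-2}$ in total. Summing over $j$ and $J$, the expected energy of the detected inactive cells is at most $C(m/n)^4\delta^{-2}$. So this energy is at most $\delta^{-2}/16$ with probability at least $1-Cm/n$.

*Conclusion of the step.* Rule (ii) either selects all detected cells, or selects only detected cells and reaches energy $\delta^{-2}$. On the two events above, the cells of $\mathcal T$ that are active and have $7I\cap\mathcal K\ne\emptyset$ therefore have energy at least $\delta^{-2}/8$. For each of them, $7I\subset\mathcal K^r$ and $|I|^{-3/2}\nu(7I)\ge cm^{-1/2}|I|^{-2}$. This proves (10).

#### Step 4: Bound the drift

From now on we condition on the first half of the sample, and all indices exceed $n/2$. Put $q_{ij}=q(u_i,u_j)$ and

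$$\phi_i(\alpha)=\sum_{j\ne i}q_{ij}\big[\mathrm{sgn}\{(Z_i-Z_j)'\alpha\}-\mathrm{sgn}(U_i-U_j)\big].$$

Then $M(\alpha)-M(\alpha^*)=-F(\alpha)+W(\alpha)$, where

$$F(\alpha)=\sum_{U_i>U_j}q_{ij}\,\nu\big((U_j,U_i]\big)\big[1-\mathrm{sgn}\{(Z_i-Z_j)'\alpha\}\big],\qquad W(\alpha)=\sum_i\{\epsilon_i+X_i'(\beta_0-\beta^\circ)\}\phi_i(\alpha).$$

Every term of $F$ is nonnegative.

Fix a finite $1/10$-net of the unit vectors orthogonal to $\alpha^*$, and put $\eta=r\delta/40$. For $\tau\in\mathcal K^r$ and $e_0$ in the net, consider the two groups

$$\{i:Z_i\in B(z_\tau-\tfrac r2e_0,\tfrac r{10}),\ \tau\le U_i\le\tau+\eta\},\qquad\{j:Z_j\in B(z_\tau+\tfrac r2e_0,\tfrac r{10}),\ \tau-\eta\le U_j<\tau\}.$$

Their sizes are binomial with means at least $cn\delta$, by A2(b) and $|z_\tau'\alpha^*-\tau|\le n^{-1/2}$. Call $\tau$ *good* if, for every $e_0$, both sizes are at least half their means. Each $\tau$ is good with probability at least $1-C/(n\delta)$. By Fubini's theorem and Markov's inequality, the good points contribute at least $G/2$ to the integral $G$ with probability at least $1-C/(n\delta)$.

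Let $\|\alpha-\alpha^*\|\ge\delta/4$. Write $\alpha=\alpha^*\cos\varphi+e\sin\varphi$, with $\varphi\in(0,\pi]$ and a unit vector $e\perp\alpha^*$, and take $e_0$ within $1/10$ of $e$. For $i$ and $j$ in the two groups,

$$(Z_i-Z_j)'\alpha\le(U_i-U_j)\cos\varphi-\tfrac r2\sin\varphi<0.$$

The strict inequality is clear for $\varphi>\pi/2$. Otherwise it follows from $U_i-U_j\le2\eta$ and $\sin\varphi\ge\delta/6$.

Also $u_i$ and $u_j$ are within $2\delta$ of $\tau$, so $q_{ij}\ge\gamma(\tau)$. Write $\nu((U_j,U_i])=\int1\{U_j<\tau\le U_i\}d\nu(\tau)$ in $F$. With probability at least $1-C/(n\delta)$ we obtain

$$\inf_{\|\alpha-\alpha^*\|\ge\delta/4}F(\alpha)\ge c(n\delta)^2G. \tag{12}$$

#### Step 5: Bound the noise

On the search region, $\|\alpha-\alpha^*\|\le2\delta$. Hence only pairs with $|U_i-U_j|\le4\delta$ contribute to $\phi_i$. Put $H_i=\sum_{j\ne i}q_{ij}1\{|U_i-U_j|\le4\delta\}$, so that $|\phi_i|\le2H_i$.

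A point belongs to $11I$ for at most eleven cells of each length. Summing a geometric series over lengths gives

$$q(u,u)^2\le C\delta^{-2}+C\sum_{I\in\mathcal T}|I|^{-3}1\{u\in11I\},\qquad\text{so}\qquad\int_{-1}^1q(u,u)^2du\le C\delta^{-2}.$$

Since $q_{ij}\le q(u_i,u_i)$ and $n\delta\ge1$,

$$E\sum_iH_i^2\le Cn(n\delta)^2\delta^{-2}=Cn^3.$$

The part of $W$ that involves $X_i$ is at most $C(\sum_iH_i^2)^{1/2}$, by the Cauchy–Schwarz inequality.

For the part that involves $\epsilon_i$, symmetrize conditionally on the covariates. The resulting Rademacher process vanishes at $\alpha^*$. It is sub-Gaussian for the squared distance

$$\sum_i\epsilon_i^2\{\phi_i(\alpha_1)-\phi_i(\alpha_2)\}^2\le\int\{\mathrm{sgn}(z'\alpha_1)-\mathrm{sgn}(z'\alpha_2)\}^2d\Lambda(z).$$

Here $\Lambda$ puts mass $\epsilon_i^2H_iq_{ij}1\{|U_i-U_j|\le4\delta\}$ at $Z_i-Z_j$ for $j\ne i$, and the inequality is again Cauchy–Schwarz. The total mass of $\Lambda$ is $\sum_i\epsilon_i^2H_i^2$.

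The functions $z\mapsto\mathrm{sgn}(z'\alpha)$ form a bounded VC-subgraph class. Their $L^2$ covering numbers are therefore polynomial, uniformly over probability measures (van der Vaart and Wellner, 1996, Theorem 2.6.7). Dudley's entropy bound (their Corollary 2.2.8) bounds the expected supremum of the Rademacher process by $C(\sum_i\epsilon_i^2H_i^2)^{1/2}$. Therefore

$$E\sup_{\|\alpha-a\|\le\delta}|W(\alpha)|\le Cn^{3/2}. \tag{13}$$

#### Step 6: Conclusion

The search region contains $\alpha^*$, so any maximizer satisfies $W\ge F$. By (10), (12), (13) and Markov's inequality, the probability in (8) is at most

$$C\Big\{\frac mn+\frac1{n\delta}+\frac{n^{3/2}}{n^2m^{-1/2}}\Big\}.$$

By (9) and $\rho_n\ge c/n$, this is at most $C(\rho_n/\delta)^{1/3}$. ∎

### A.2 A lemma on the energy

**Lemma 1.** *Under A2 the following hold.*

*(a) $\mathcal E(2m)\le8\mathcal E(m)$.*

*(b) The cells of $\mathcal S(m)$ that miss $\mathcal K$ have energy at most $Cm$.*

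*(c) The function $\psi_n\in\mathcal N_n$ that is linear on the closure of each leaf satisfies $n\int\psi_n'^2\le8\mathcal E(n)$.*

*(d) $c/n\le\rho_n\le Cn^{-1/2}$. If $\psi_0$ is regular then $\rho_n\ge cn^{-1/2}$, and if it is rough then $\rho_n=o(n^{-1/2})$.*

*(e) For $\psi\in\mathcal N_n$, the measure $d\psi$ defines the same $\mathcal S(m)$ as $\mu$ for all $m\le n$. For large $n$, it gives mass at least $\mu(\mathcal K)/2$ to $\mathcal K^r$.*

*Proof.* (a) There are two cells of length one. Any other cell of $\mathcal S(2m)$ has its parent in $\mathcal S(m)$, and two children have eight times the energy of their parent. So $\mathcal E(2m)\le3+8\{\mathcal E(m)-1\}$.

(b) Let $v$ be the density of $\mu$ outside $\mathcal K$, extended by zero. If $I\in\mathcal S(m)$ misses $\mathcal K$ and $u\in I$, then $|I|^{-3}\le m\{\mu(I)/|I|\}^2\le m(\mathsf Mv)(u)^2$. Summing over such cells,

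$$\sum_I|I|^{-2}=\int\sum_{I\ni u}|I|^{-3}du\le\tfrac87m\int(\mathsf Mv)^2\le Cm.$$

(c) We have $n\int\psi_n'^2=\sum_{\text{leaves}}n\mu(I)^2/|I|\le\sum_{\text{leaves}}|I|^{-2}$. Each leaf has length one or has its parent in $\mathcal S(n)$. Now count as in (a).

(d) At most $C\sqrt{nt}$ cells of length $t$ lie in $\mathcal S(n)$, and none do if $t<c/n$. Hence $\mathcal E(n)\le Cn^2$. By (c) and $\int\psi_n'^2\ge\mu(\mathbb R)^2/2$, we have $\mathcal E(n)\ge cn$. For a regular link, the proof of (b) applies to all cells and gives $\mathcal E(n)\le Cn$.

Separating the leaves shorter and longer than $\eta$ gives $\int|\psi_n-\psi_0|\le\eta\mu(\mathbb R)+2(n\eta)^{-1/2}$. So $\int|\psi_n-\psi_0|\to0$. If $\mathcal E(n)/n$ is bounded along a subsequence, then by (c) $\psi_n'$ has a weak limit point in $L^2$. That limit is a density of $\mu$, so $\psi_0$ is regular.

(e) A cell is either a union of leaves or a proper subset of a leaf. In the first case the two measures agree on it. In the second it lies outside $\mathcal S(n)$ for both measures. The leaves longer than $r$ have total mass $O(n^{-1/2})$, and the other leaves that meet $\mathcal K$ lie in $\mathcal K^r$. ∎

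## B Proof of Theorem 2

**Notation.** Here $U_i=Z_i'\alpha_0$, $\delta=\|\alpha-\alpha_0\|$ and $\Delta_\alpha=\psi_0(U)-\psi_0(Z'\alpha)$. Unless stated otherwise, sums run over $i>n_1$, and $\|v\|_n^2=n^{-1}\sum_i\|v_i\|^2$. The estimators do not depend on the basis $\mathbb J(\alpha)$, so we take it continuous at $\alpha_0$.

Let $Q_{\mathcal K}(t)$ be the part of $Q(t)$ that comes from intervals meeting $\mathcal K$. By A2(a) and the Cauchy–Schwarz inequality, $Q-Q_{\mathcal K}$ is bounded. Also $Q(t)$ is the squared $L^2$ norm of a histogram of $\mu$, and these histograms converge weakly to $\mu$ as $t\to0$. The compactness argument in Lemma 1(d) thus gives

$$Q_{\mathcal K}(t)\to\infty\quad\text{as }t\to0,\qquad\text{if $\psi_0$ is rough}. \tag{14}$$

For $\alpha\ne\alpha_0$ near $\alpha_0$, write $\alpha_0=\alpha\cos\varphi+e\sin\varphi$ with a unit vector $e\perp\alpha$ and $\sin\varphi\asymp\delta$. Put $t_\alpha=(r/10)\sin\varphi$. For $\tau\in\mathcal K^r$, direct substitution shows that

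$$z\in B(z_\tau\pm\tfrac r2e,\tfrac r{10}),\quad|(z-z_\tau)'\alpha|\le t_\alpha\qquad\Longrightarrow\qquad3t_\alpha\le\pm(z'\alpha_0-\tau)\le7t_\alpha. \tag{15}$$

### B.1 Proof of asymptotic normality

We use Lemmas 2–5 below. All bounds hold uniformly over $\alpha\in\mathcal A$, with probability approaching one. By Lemma 3, $\mathcal A$ contains a point within $s$ of $\alpha_0$, and $\delta\le2n^{-1/5}$ on $\mathcal A$. By Lemma 4, $\hat w\le CL$ and $A\le CL$, so $L^3/n=o(s)$.

#### Step 1: Decompose the normal equations

Put
$$\Omega=n^{-1}\sum_iD_iD_i',\qquad \Psi=n^{-1}\sum_iD_i\psi_0(U_i),\qquad \xi=n^{-1}\sum_iD_i\epsilon_i.$$
The $D_i$ sum to zero in each bin, so

$$\Omega\begin{pmatrix}\beta(\alpha)-\beta_0\\ g(\alpha)\end{pmatrix}=\Psi+\xi,\qquad\Psi=n^{-1}\sum_iD_i\Delta_{\alpha,i}+O(L^3/n). \tag{16}$$

For the second equation, note that $\|D_i\|\le CL$, each bin holds at most $CL^2$ observations, and the oscillations of $\psi_0$ over the bins sum to at most $\mu(\mathbb R)$.

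Let $\zeta(\alpha)=1+\max_l|\sum_iD_{il}\epsilon_i|/(\sum_iD_{il}^2)^{1/2}$, with $0/0=0$. Given the first $n_1$ observations and all covariates, A3 and Bernstein's inequality give $P\{\zeta(\alpha)>x\}\le Ce^{-cx}$. At most $Cj^{d-1}$ points of $\mathcal G(s)$ satisfy $\delta\le js$. A union bound over $j\ge1$ yields

$$\max_{\alpha\in\mathcal A}\ \zeta(\alpha)(1+\delta/s)^{-1/2}=O_p(1). \tag{17}$$

We next show, in both cases, that

$$c\delta-Cs\zeta(\alpha)\le\|g(\alpha)\|\le C\delta+Cs\zeta(\alpha). \tag{18}$$

#### Step 2: Show (18) for a regular link

Lemma 4 gives $s\asymp n^{-1/2}$ and $\|\hat w(t_i)-\psi_0'(U_i)\|_n=o_p(1)$. Lemma 5(c) shows that the bounded vectors $\dot X_i$ and $\dot Z_i$ approach $X_i-E[X|U_i]$ and $Z_i-E[Z|U_i]$ in $\|\cdot\|_n$. Truncating the square integrable factor $\psi_0'(U)$, we obtain $\|D-V\|_n=o_p(1)$. Hence $\Omega=\Gamma+o_p(1)$.

By Lemma 2(b),
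$$n^{-1}\sum_iD_i\Delta_{\alpha,i}=E[V\psi_0'(U)Z'](\alpha_0-\alpha)+o_p(\delta).$$
Since $E[V|U]=0$ and $\alpha_0'(Z-E[Z|U])=0$, (16) becomes

$$\begin{pmatrix}\beta(\alpha)-\beta_0\\ g(\alpha)\end{pmatrix}=\begin{pmatrix}0\\ \mathbb J_0'(\alpha_0-\alpha)\end{pmatrix}+\Omega^{-1}\xi+o_p(\delta+n^{-1/2}). \tag{19}$$

This implies (18).

#### Step 3: Bound the blocks for a rough link

Now $A\to\infty$, by Lemma 4 and (14). Subscripts $X$ and $Z$ denote the blocks in (5). Lemma 5(c) gives $\|\dot X-V\|_n=o_p(1)$, so $\Omega_{XX}=\Gamma+o_p(1)$. Lemmas 4 and 5(a) give

$$\|\Omega_{XZ}\|\le Cb\sum_j\hat w(jb)\le C,\qquad\|\Omega_{ZZ}\|\le Cb\sum_j\hat w(jb)^2\le CA^2.$$

Consider a bin with left end $\tau\in\mathcal K^r$ and any unit vector $v\perp\alpha$. By Lemma 5(b), the bin holds at least $cL^2$ observations from each of the balls $B(z_\tau\pm\frac r2v,\frac r{10})$. So $\sum(v'\dot Z_i)^2\ge cL^2=cnb$ over this bin. By Lemma 4(c), all eigenvalues of $\Omega_{ZZ}$ are therefore of order $A^2$. The same holds for $\Omega_*=\Omega_{ZZ}-\Omega_{ZX}\Omega_{XX}^{-1}\Omega_{XZ}$.

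Next, $|\Delta_{\alpha,i}|\le\int1\{|U_i-\tau|\le\delta\}d\mu(\tau)$, and for each $\tau$ at most $Cn(\delta+b)$ of these indicators are nonzero. With (16) and Lemma 4, this gives

$$\|\Psi_X\|\le C(\delta+L^3/n),\qquad\|\Psi_Z\|\le CA^2(\delta+L^3/n). \tag{20}$$

By the definition of $\zeta$, we also have $\|\xi_X\|\le C\zeta n^{-1/2}$ and $\|\xi_Z\|\le CA\zeta n^{-1/2}$.

#### Step 4: Show (18) for a rough link

Suppose first that $t_\alpha\ge2b$. Let $n_B$ be the number of observations in bin $B$, and $t_B$ its left end. Writing each within-bin covariance as a sum over pairs,

$$n\|\Psi_Z\|\ge\sum_i\hat w(t_i)e'\dot Z_i\psi_0(U_i)=\sum_B\frac{\hat w(t_B)}{n_B}\sum_{i,j\in B:\,U_i>U_j}e'(Z_i-Z_j)\,\mu\big((U_j,U_i]\big).$$

Within a bin, $e'(Z_i-Z_j)\ge(U_i-U_j-b)/\sin\varphi$. A term can thus be negative only if $U_i-U_j<b$. By Lemma 5(a), the negative terms total at most $CL\sum_i\mu((U_i-b,U_i])\le CL^3$ in absolute value.

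For the positive terms, write $\mu((U_j,U_i])$ as an integral over $\tau$ and fix $\tau\in\mathcal K^r$. At least $c\delta/b$ bins lie within $t_\alpha$ of $z_\tau'\alpha$, and their left ends are within $C\delta$ of $\tau$. By (15) and Lemma 5, each of these bins has $n_B\le CL^2$ and contains at least $cL^4$ pairs with $U_j<\tau<U_i$ and $e'(Z_i-Z_j)\ge4r/5$. By Lemma 4,

$$\|\Psi_Z\|\ge c\delta\int_{\mathcal K^r}\inf_{|t-\tau|\le C\delta}\hat w(t)\,d\mu(\tau)-CL^3/n\ge c\delta A^2-CL^3/n.$$

Finally,

$$g(\alpha)=\Omega_*^{-1}\{\Psi_Z+\xi_Z-\Omega_{ZX}\Omega_{XX}^{-1}(\Psi_X+\xi_X)\}.$$

Together with Step 3 and $A\to\infty$, this gives (18). If $t_\alpha<2b$, the upper bound is unchanged, and the lower bound is trivial because $\delta=o(s)$.

#### Step 5: Conclusion

Apply (17) and (18) at a point of $\mathcal A$ within $s$ of $\alpha_0$. Since $\check\alpha$ minimizes $\|g\|$, we get $\|g(\check\alpha)\|=O_p(s)$. The lower bound in (18) then shows that $x=\|\check\alpha-\alpha_0\|/s$ satisfies $x\le O_p(1)(1+x)^{1/2}$. Hence $\check\alpha-\alpha_0=O_p(s)$ and $\bar\alpha-\alpha_0=O_p(s)$.

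Up to an event of arbitrarily small probability, $\check\alpha$ is thus one of a bounded number of grid points determined by the first $n_1$ observations. In the regular case, at each of these points, $n^{-1/2}\sum_i(D_i-V_i)\epsilon_i$ has conditional mean zero and conditional second moment at most $C\|D-V\|_n^2=o_p(1)$. Therefore

$$\xi(\check\alpha)=n^{-1}\sum_iV_i\epsilon_i+o_p(n^{-1/2}).$$

In the rough case the same argument gives this expansion for $\xi_X(\check\alpha)$.

In the regular case, $\mathbb J_0'(\bar\alpha-\alpha_0)=\mathbb J_0'(\check\alpha-\alpha_0)+g(\check\alpha)+o_p(n^{-1/2})$. Part (a) follows from (19), $n_1/n\to0$ and the central limit theorem.

In the rough case, $s=o_p(n^{-1/2})$. By (20),

$$\hat\beta-\beta_0=\Omega_{XX}^{-1}\{\xi_X+\Psi_X-\Omega_{XZ}g(\check\alpha)\}=\Gamma^{-1}n^{-1}\sum_iV_i\epsilon_i+o_p(n^{-1/2}).$$

Part (b) follows. ∎

### B.2 Lemmas

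**Lemma 2.** *(a) For every square integrable $f=f(X,Z)$, $E[f|Z'\alpha]\to E[f|U]$ in $L^2$ as $\alpha\to\alpha_0$.*

*(b) If $\psi_0$ is regular, there are functions $F_\eta$ such that $|\Delta_\alpha-\psi_0'(U)Z'(\alpha_0-\alpha)|\le\delta F_\eta(U)$ for all $\delta\le\eta$, and $EF_\eta(U)^2\to0$ as $\eta\to0$.*

*Proof.* (a) Conditional expectations are contractions. It is therefore enough to treat bounded uniformly continuous functions of $U$, for which the claim is clear, and bounded $f$ with $E[f|U]=0$.

For the latter, put $v(z)=E[f|Z=z]p(z)$. Its integral over almost every hyperplane orthogonal to $\alpha_0$ vanishes. Take rotations $O_\alpha$ with $O_\alpha\alpha_0=\alpha$ that tend to the identity. Then

$$E\big|E[f|Z'\alpha]\big|\le\int|v(O_\alpha z)-v(z)|dz\to0,$$

and boundedness gives convergence in $L^2$.

(b) Take $F_\eta(u)=\sup_{0<|t|\le\eta}|\{\psi_0(u+t)-\psi_0(u)\}/t-\psi_0'(u)|$. It tends to zero almost everywhere and is dominated by $\mathsf M\psi_0'+\psi_0'\in L^2$. ∎

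**Lemma 3.** *$\|\tilde\beta-\beta_0\|+\|\tilde\alpha-\alpha_0\|=o_p(n^{-1/5})$.*

*Proof.* Let $f_0$ and $\tilde f$ be the true and fitted regression functions. Isotonic fitted values lie in the range of the responses $Y_i-X_i'\tilde\beta$. So we may take $|\tilde\psi|\le CL$ with probability approaching one.

A monotone function of $z'\alpha$ bounded by $CL$ is a constant plus a mixture of half-space indicators, with total mass $O(L)$. Intersections of two half-spaces form a VC class. Their indicators, multiplied by a fixed square integrable function, form a Donsker class. Thus, over the first $n_1$ observations, the sample and population means of $\epsilon(\tilde f-f_0)$ and of $(\tilde f-f_0)^2$ differ by $O_p(L^2n_1^{-1/2})$. The least squares inequality gives

$$\|\tilde f-f_0\|_{L^2}^2=O_p(L^2n_1^{-1/2})=o_p(n^{-2/5}).$$

With $\theta=(\beta,\alpha)$, let $\ell(\theta)$ be the infimum of $\|X'\beta+\psi(Z'\alpha)-f_0\|_{L^2}$ over nondecreasing $\psi$. It remains to show that $\ell(\theta)\ge c\|\theta-\theta_0\|$.

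By truncation, the infimum may be restricted to uniformly bounded $\psi$. Suppose $\theta_j\to\theta$ and $\ell(\theta_j)\to0$. By Helly's theorem and the absolute continuity of $Z'\alpha$, there is a nondecreasing $\psi$ with $X'\beta+\psi(Z'\alpha)=f_0$ almost surely. By A4, $\theta=\theta_0$. By compactness, it therefore suffices to consider $\theta\to\theta_0$. We use

$$\ell(\theta)^2\ge E\,\mathrm{Var}\{X'(\beta_0-\beta)+\Delta_\alpha\mid Z'\alpha\}.$$

In the regular case, Lemma 2 shows that the right side is $v'\Gamma v+o(\|\theta-\theta_0\|^2)$, where $v$ stacks $\beta_0-\beta$ and $\mathbb J_0'(\alpha_0-\alpha)$. The claim follows from A5.

In the rough case, $E|\Delta_\alpha|\le C\delta$. By Lemma 2(a) and A5, the right side is at least

$$c\|\beta-\beta_0\|^2-C\delta\|\beta-\beta_0\|+E\,\mathrm{Var}\{\psi_0(U)|Z'\alpha\}.$$

For each interval $J=(jt_\alpha,(j+1)t_\alpha]$ that meets $\mathcal K$, choose $\tau\in J\cap\mathcal K$. Pair the points $z_\tau\pm\frac r2e+y$, where $\|y\|\le r/10$ and $|y'\alpha|\le t_\alpha$. The two points have the same value of $z'\alpha$. By (15), their values of $\psi_0(z'\alpha_0)$ differ by at least $\mu(J)$.

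The set of such $y$ has volume at least $ct_\alpha$. By (15), the regions used for different $J$ have bounded overlap. Hence

$$E\,\mathrm{Var}\{\psi_0(U)|Z'\alpha\}\ge ct_\alpha\sum_J\mu(J)^2\ge c\delta^2Q_{\mathcal K}(t_\alpha),$$

and (14) completes the proof. ∎

Let $w$ be defined like $\hat w$ in (4), with $(\beta_0,\alpha_0)$ in place of $(\tilde\beta,\tilde\alpha)$ and expectations in place of averages.

**Lemma 4.** *We have $0\le w\le CL$ and $\int w\le C$. With probability approaching one, the following hold.*

*(a) For any fixed $C'$, $|\hat w(t)-w(u)|\le CL^4n^{-1/5}$ whenever $|t-u|\le C'n^{-1/5}$.*

*(b) If $\psi_0$ is regular, then $A\le C$ and $E\{w(U)-\psi_0'(U)\}^2\to0$.*

*(c) If $\psi_0$ is rough, then $A^2$, $\int w^2$, $\int w\,d\mu$, $\int_{\mathcal K^{r/2}}w^2$ and $\int_{\mathcal K^{r/2}}w\,d\mu$ are all of order $Q(h/4)$.*

*Proof.* Let $P^+=P\{u<U\le u+h\}$ and $P^-=P\{u-h<U\le u\}$. Then

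$$w(u)=\frac{P^+P^-}{P^+P^-+h^3}\cdot\frac{E[\psi_0(U)|u<U\le u+h]-E[\psi_0(U)|u-h<U\le u]}h,$$

read as zero if $P^+P^-=0$. So $0\le w(u)\le\mu((u-h,u+h])/h$, which gives the first claims. Both $w$ and $\hat w$ vanish outside $[-2,2]$.

(a) Use the Donsker property in Lemma 3, the conclusion of that lemma, and the bounded density of $U$. They show that $N^\pm(t)$ and $S^\pm(t)$ are uniformly within $Cn^{-1/5}$ of their population versions at $u$. Now use $N^+N^-+h^3\ge h^3$ and $hw\le C$.

(b) Let $u$ be a differentiability point of $\psi_0$ and a Lebesgue point of the density of $U$ at which that density is positive. Then the first factor of $w(u)$ tends to one and the second to $\psi_0'(u)$. Also $w\le2\mathsf M\psi_0'$. Dominated convergence and (a) give the claims.

(c) Let $J_j=(jh/4,(j+1)h/4]$. On $J_j$ we have $w\le h^{-1}\sum_{|l-j|\le5}\mu(J_l)$. Hence $\int w^2+\int w\,d\mu\le CQ(h/4)$.

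The density of $U$ is bounded above and below on $\mathcal K^r$. Keeping only the outer halves of the two windows gives $w(u)\ge c\mu((u-h/2,u+h/2])/h$ on $\mathcal K^{r/2}$. Thus $w\ge c\mu(J_j)/h$ on each $J_j$ that meets $\mathcal K$, and both integrals over $\mathcal K^{r/2}$ are at least $cQ_{\mathcal K}(h/4)$. Conclude by (14) and (a). ∎

**Lemma 5.** *With probability approaching one, (a) and (b) hold for all $\alpha\in\mathcal A\cup\{\alpha_0\}$.*

*(a) Every interval of length $b$ contains at most $CL^2$ of the values $Z_i'\alpha$.*

*(b) If $p\ge r$ almost everywhere on $B(z,r/10)$ and a bin is within $r/40$ of $z'\alpha$, then at least $cL^2$ observations of that bin lie in the ball.*

*(c) In addition, let $f=f(X,Z)$ be bounded, and let $\mathsf P_\alpha f$ denote its bin averages. Then $\max_{\alpha\in\mathcal A}\|\mathsf P_\alpha f-E[f|U]\|_n=o_p(1)$.*

*Proof.* Condition on the first $n_1$ observations. Then $\mathcal A$ is fixed, and it has polynomially many points on the event $A\le CL$.

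(a) Each bin count is binomial with mean at most $CL^2$. Apply the Chernoff bound and a union bound, and cover an interval by two bins.

(b) Each such ball contains a ball of radius $3r/40$ whose center is within $r/80$ of $z$ and belongs to a fixed finite net. The expected count of this smaller ball in the bin is at least $cnb=cL^2$. Apply the Chernoff bound and a union bound again.

(c) The operator $\mathsf P_\alpha$ is a contraction for $\|\cdot\|_n$. By the law of large numbers, it suffices to treat the two types of function in the proof of Lemma 2(a).

Within a bin, $|U_i-U_j|\le b+2\delta\to0$. This settles uniformly continuous functions of $U$.

Now let $f$ be bounded with $E[f|U]=0$. By Bernstein's inequality, with probability approaching one, all bin sums of $f$ are within $CL^{3/2}$ of their means, for all $\alpha\in\mathcal A$. There are $O(n/L^2)$ bins. Hence

$$\|\mathsf P_\alpha f\|_n^2\le\frac Cn\sum_B\Big|\sum_{i\in B}f_i\Big|\le CE\big|E[f|Z'\alpha]\big|+CL^{-1/2}.$$

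This tends to zero uniformly on $\mathcal A$, by Lemma 2(a). ∎

## C Proof of Theorem 3

Part (a) was proved in Appendix A.1.

For (b), take $\psi_n$ from Lemma 1(c) and a unit vector $\alpha_1$ with $\|\alpha_1-\alpha_0\|=2c\rho_n$. For small $c$, Lemma 1(d) shows that $(\alpha_0,\psi_n)$ and $(\alpha_1,\psi_n)$ both lie in $\Theta_n$.

Put $\alpha_t=(1-t)\alpha_0+t\alpha_1$. The densities of $Z'\alpha_t$, $0\le t\le1$, are uniformly bounded. The Kullback–Leibler divergence between the two laws is therefore

$$\frac n{2\sigma^2}E\{\psi_n(Z'\alpha_1)-\psi_n(Z'\alpha_0)\}^2\le\frac{n\|\alpha_1-\alpha_0\|^2}{2\sigma^2}\int_0^1E\psi_n'(Z'\alpha_t)^2dt\le Cc^2\rho_n^2\,n\int\psi_n'^2\le8Cc^2.$$

For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. The events $\{\|\alpha_n-\alpha_j\|<c\rho_n\}$, $j=0,1$, are disjoint. Their probabilities under the respective laws thus sum to at most $3/2$, so one of the two complements has probability at least $1/4$. ∎
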